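# Sharp Causal Bounds from Several Privileged Agents, in Time Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The logs of an agent who acted on hidden information do not determine the causal model of a POMDP, but they bound it. The logs of several such agents can imply more than the intersection of their separate bounds. Finding everything they imply is a sequential version of the Balke–Pearl instrumental variable problem, for which existing exact methods are exponential or doubly exponential in the horizon. We first eliminate the hidden state, and describe the compatible causal models by a linear system whose size is linear in the number of histories. Our main result then avoids enumerating histories. Fix the number of agents, the number of actions and an accuracy $\varepsilon$. Given a sequence model of each agent's logs, one can approximate the sharp bound on any policy's value, and play a policy with nearly the best guaranteed value, in time linear in the horizon and independent of the observation and hidden spaces. No Markov, mixing, overlap or rank condition is placed on the logs. With two agents the error is $O(\varepsilon)$. With more agents, sharpness holds up to an $\varepsilon$-perturbation of the log distributions.

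## 1 Introduction

Two doctors see patients from the same population, and each prescribes on the strength of cues that never reach the medical record. Neither doctor's files reveal what a treatment does. Can the two sets of files reveal more when they are read side by side? They can, because a patient would have responded to the same treatments in the same way, whoever prescribed them. The difficulty is to extract all that this implies when treatment lasts for thousands of steps and each observation is an image.

Gasse et al. [9] study one such *privileged* agent in a partially observable Markov decision process (POMDP). They show that its logs impose Manski-type inequalities on the causal transition model, and they exploit these by fitting a latent-variable model. They leave open what the tight bounds are, whether the latent variable can be dropped beyond one step, and how the logs of several agents combine. They also suggest using large sequence models to reach high-dimensional problems.

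These questions meet in a classical one. The identity of the agent is an instrumental variable, since it influences the observations only through the actions. With two agents, the setting is that of a two-arm trial in which adherence varies over time. For a single decision the sharp bounds are due to Balke and Pearl [2]. Their method extends to $T$ decisions [11], but it enumerates deterministic environments, and there are $2^{2047}$ of these for binary actions and observations at $T=10$. Merging equivalent variables [20] still leaves a program exponential in $T$.

This paper makes three contributions.

1. We characterize the causal models compatible with $K$ agents exactly, without a latent variable. Sharp bounds, the most robust policy, and the joint fit to offline and online data become convex programs of size linear in the history tree (Section 3).
2. We approximate the sharp bounds and the most robust policy from sequence models, in time linear in $T$ and independent of the observation space (Section 4, Theorem 2).
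3. We show that for two agents the sharp bound is Lipschitz in the data, with a constant independent of all dimensions (Proposition 3).

The main step is structural. Every joint explanation of the logs can be approximated by one whose density, relative to an explicit law that we can sample, is bounded independently of the horizon.

## 2 Background

### 2.1 Notation

The action set $\mathcal A$ and observation set $\mathcal O$ are finite, $T\ge1$, and $[K]=\{1,\dots,K\}$. The prefixes of episodes $\tau=(o_0,a_0,\dots,o_T)$ form a tree with $N$ nodes. A node is either a *history* $h=(o_0,a_0,\dots,o_t)$ or a *stub* $u$, meaning the empty prefix $\varnothing$ or a prefix $ha$ that ends in an action.

For a measure $P$ on episodes, $P(v)$ is the mass of the episodes through the node $v$. A law factors as $P(v)=P^{act}(v)P^{obs}(v)$, the products of its conditional probabilities of actions and of observations. The action factor of one law times the observation factor of another is again a law. Such a product therefore sums to at most one over any set of nodes none of which extends another.

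We write $\|\cdot\|$ for the $\ell_1$ norm and $\langle c,x\rangle$ for the integral of $c$ against $x$.

### 2.2 POMDPs with several privileged agents

A POMDP has a finite hidden space of unknown and unrestricted size, and kernels $p_{init}(s_0)$, $p_{trans}(s_{t+1}|s_t,a_t)$ and $p_{obs}(o_t|s_t)$. After an affine change, its reward $r:\mathcal O\to[0,1]$ has minimum zero. For a history ending in $o$ we put $r(h)=r(o)/(T+1)$, so that returns lie in $[0,1]$.

**Definition 1** (Standard regime). A *standard policy* $\sigma(a|h)$ sees only the history, and $\sigma(h)$ denotes the product of its probabilities along $h$. The *causal model* is $Q(h)=p(o_{0\to t}\,|\,do(a_{0\to t-1}))$. It satisfies

$$Q\ge0,\qquad Q(\varnothing)=1,\qquad Q(ha)=Q(h),\qquad \sum_oQ(uo)=Q(u).\tag{1}$$

The value of $\sigma$ is $V_Q(\sigma)=\sum_h\sigma(h)Q(h)r(h)$.

**Definition 2** (Privileged regime). Each of $K$ agents acts in the same POMDP, with an arbitrary policy $\pi_i(a|h,s)$ that also sees the current hidden state. The law of the episodes of agent $i$ is $P_i$.

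### 2.3 Sharp bounds

Let $\mathcal I_\delta$ be the set of causal models of all POMDPs in which some $K$ privileged agents produce laws $P_i'$ with $\|P'_i-P_i\|\le\delta$ for every $i$. Put

$$L_\delta(\sigma)=\inf_{Q\in\mathcal I_\delta}V_Q(\sigma).$$

Thus $L_0(\sigma)$ is the sharp lower bound on the value of $\sigma$, and $L_\delta(\sigma)$ is the sharp bound for someone who knows the log distributions only to accuracy $\delta$. Upper bounds are obtained by replacing $r$ with $\max r-r$. A *maximin policy* maximizes $L_0$.

**Guiding example.** We adapt the door problem of [9]. Button A may open a door, and button B displays one of $K\ge2$ colours. You watch $K$ technicians. With probability $1/K$, technician $i$ presses A and the door opens. Otherwise she presses B and sees a colour that is uniform among those other than $i$. Intersecting the $K$ separate bounds gives only $p(open|do(A))\ge1/K$.

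## 3 Confounding as a coupling problem

### 3.1 Coherent tuples

Imagine all the agents facing the same realization of the environment. A tuple $\boldsymbol\tau=(\tau_1,\dots,\tau_K)$ is *coherent* if episodes through the same stub continue with the same observation. The *group* at a node is the set of agents whose episodes pass through it, and the node is *covered* if its group is nonempty. A *split* is a history whose group takes more than one action. A tuple has at most $K-1$ splits.

A *coupling* is a nonnegative measure $x$ on coherent tuples. Its marginals are $x_i$, and $C_x(v)$ is the mass of the tuples that cover $v$. Define

$$c_\sigma(\boldsymbol\tau)=\sum_{h\text{ covered}}\sigma(h)r(h),\qquad\text{so that}\qquad\langle c_\sigma,x\rangle=\sum_h\sigma(h)C_x(h)r(h).$$

**Lemma 1.** *Laws $P_1,\dots,P_K$ and a function $Q$ satisfying (1) arise from one POMDP if and only if some coupling has $x_i=P_i$ for all $i$ and $C_x(h)\le Q(h)$ for all $h$. Moreover $0\le c_\sigma\le1$, and*

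$$L_\delta(\sigma)=\min\{\langle c_\sigma,x\rangle:\ x\text{ a coupling},\ \|x\|=1,\ \|x_i-P_i\|\le\delta\text{ for all }i\}.\tag{2}$$

*Proof.* See Appendix A. ∎

By compactness, (2) gives $L_\delta\to L_0$ as $\delta\to0$.

**Guiding example.** Each of the $K$ colours is covered with probability at least $1/K$. These events are disjoint, so each has probability exactly $1/K$. Technician $i$ must therefore press B whenever the colour is not $i$, and A exactly when it is $i$. The successes of the technicians are disjoint, and $p(open|do(A))=1$. This factor of $K$ is the largest possible gain, since $\max_iP_i\le C_x\le\sum_iP_i$.

### 3.2 A latent-free model

Groups that have separated never meet again, so their joint law can be forgotten. A *group flow* consists of numbers $f(v,J)\ge0$ and $g(h,\alpha)\ge0$, indexed by nonempty sets $J\subseteq[K]$ and by maps $\alpha$ from such sets to $\mathcal A$. At stubs and at non-terminal histories they must satisfy

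$$f(u,J)=\sum_of(uo,J),\qquad f(h,J)=\sum_{\alpha:J\to\mathcal A}g(h,\alpha),\qquad f(ha,J)=\sum_{\alpha:\ \alpha^{-1}(a)=J}g(h,\alpha).\tag{3}$$

Every coupling has a group flow. Here $f(v,J)$ is the mass of the tuples whose group at $v$ is $J$, and $g(h,\alpha)$ is the mass of those whose group at $h$ is the domain of $\alpha$ and acts according to $\alpha$.

**Theorem 1.** *Laws $P_1,\dots,P_K$ and a function $Q$ satisfying (1) arise from one POMDP if and only if there is a group flow with*

$$f(\varnothing,J)=\mathbf 1\{J=[K]\},\qquad\sum_{J\ni i}f(\tau,J)=P_i(\tau),\qquad\sum_Jf(h,J)\le Q(h).\tag{4}$$

*This system has an equivalent form with $O(3^KN)$ variables and constraints. The bound $L_0(\sigma)$ and a maximin policy are each given by a linear program of that size.*

*Proof.* See Appendix A. ∎

For $K=1$ the condition is simply $P_1\le Q$, which is the lower inequality of [9, Theorem 1]. For any $K$, the system is jointly linear in $(f,g,P_1,\dots,P_K,Q)$. With an unrestricted latent space, the augmented learning problem of [9] for offline datasets $\mathcal D_i$ and an online dataset $\mathcal D_{std}$ is therefore the concave maximization of

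$$\sum_i\sum_{\tau\in\mathcal D_i}\log P_i(\tau)+\sum_{\tau\in\mathcal D_{std}}\log Q(\tau)$$

subject to (1), (3) and (4).

## 4 Combining long logs

### 4.1 Problem statement

For long episodes or rich observations, the tree cannot be enumerated. Suppose instead that we have one autoregressive *sequence model* $\hat P_i$ per agent. A call to it either samples the next symbol after a given prefix or returns the conditional probability of a given next symbol. A policy to be evaluated is accessed in the same way. One *operation* is such a call, a reward evaluation, a random draw, a comparison or an arithmetic step.

Fix $\varepsilon\in(0,1)$. We assume that the true laws $P_i$ arise from one POMDP, and that

$$\|\hat P_i-P_i\|\le\eta:=\frac{\varepsilon^2}{120K^2}\qquad\text{for all }i.\tag{5}$$

The models may be trained separately, and need not be compatible with each other.

### 4.2 The reference law

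Let $m=\frac1K\sum_i\hat P_i$. Its conditionals follow from Bayes' rule, and we work on its support. We measure time by the amount of randomness in the actions, through the *clock*

$$\phi(h_t)=\sum_{j<t}\big(1-m(a_j|h_j)\big).$$

The clock advances by at most one per step. Over any stretch on which it advances by $d$, the factor $m^{act}$ is multiplied by at most $e^{-d}$. Set

$$\zeta=K\eta,\qquad w=1+\log\frac{2^KK^3}{\zeta},\qquad\Lambda=\big(\lceil K/\zeta\rceil+1\big)w,$$

$$Z=4|\mathcal A|(\Lambda+1),\qquad W=(KZ)^K\Big(\frac{2^{K+1}K}{\zeta}\Big)^{2K}.$$

None of these constants depends on $T$ or $\mathcal O$.

We define a Markov kernel $B$ that changes one action of an episode and resamples what follows. Suppose that $\tau$ passes through $ha$ and $\tau'$ through $ha'$, with $a\ne a'$ and $\phi(h)<\Lambda$. Then

$$B(\tau,\tau')=\frac{m(\tau')}{Z\max\{m(ha),m(ha')\}}.\tag{6}$$

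All the remaining mass goes to $B(\tau,\tau)$.

To check that this is a kernel, put $s=1-m(a|h)$. The moves at $h$ have total mass at most $2s/Z$ if $s\le\frac12$, and at most $|\mathcal A|/Z\le2|\mathcal A|s/Z$ otherwise. The relevant values of $s$ along $\tau$ sum to at most $\Lambda+1$, so $B(\tau,\tau)\ge\frac12$. By (6), $B$ is reversible with respect to $m$.

Now choose a labelled tree on $[K]$ uniformly at random. Draw the episode of one vertex from $m$, and propagate it along the edges with $B$. Let $\nu$ be the law of the resulting tuple. Given the tree, this law is

$$\prod_im(\tau_i)\prod_{\text{edges }ij}\frac{B(\tau_i,\tau_j)}{m(\tau_j)},\tag{7}$$

whichever vertex is used first. Hence every marginal of $\nu$ is $m$, and we can sample from $\nu(\cdot|\tau_i)$ by starting at vertex $i$. One sample takes $O(K^2|\mathcal A|T)$ operations.

**Guiding example.** Suppose that the technicians attend the door every second for a year, with a camera running, and follow a common routine apart from a few lapses. No two logged episodes share more than a few frames, so the logs contain no direct comparisons. The kernel $B$ supplies them, by producing a second episode that shares the frames of the first up to a plausible lapse. The expected final reading of the clock is at most twice the expected number of lapses.

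### 4.3 The algorithm

For a coupling $x$, define

$$\Delta(x)=\sum_i\|x_i-\hat P_i\|,\qquad F_\sigma(x)=\langle c_\sigma,x\rangle+\lambda\Delta(x).$$

We minimize $F_\sigma$ by multiplicative updates on a density $\xi_k$ with respect to $\nu$. The parameters are

$$\lambda=\frac5\varepsilon,\qquad\beta=\frac{\varepsilon^3}{720K^2},\qquad R=\Big\lceil\frac{20(1+\log W)}{\beta\varepsilon}\Big\rceil,\qquad n=\Big\lceil\Big(\frac{100\lambda KW}{\varepsilon}\Big)^2\Big\rceil.$$

**Algorithm 1.** Let $\xi_1$ be the indicator of coherence. For $k=1,\dots,R$, put $x^k=\xi_k\nu$ and make the following definitions.

1. For each $i$ and $\tau$, let $\ell_{k,i}(\tau)$ be the average of $\xi_k$ over $n$ fresh samples from $\nu(\cdot|\tau_i=\tau)$. Let $s_{k,i}(\tau)$ be the sign of $\ell_{k,i}(\tau)-\hat P_i(\tau)/m(\tau)$.
2. For *evaluation*, let $\sigma_k$ be the given policy $\sigma$. For *control*, let $\sigma_k$ be the approximate best response to $x^k$ constructed in Appendix C.3.
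3. Put $G_k(\boldsymbol\tau)=c_{\sigma_k}(\boldsymbol\tau)+\lambda\sum_is_{k,i}(\tau_i)$ and $\xi_{k+1}=\min\{W,\ \xi_ke^{-\beta G_k}\}$.

For evaluation, output a Monte Carlo estimate $\hat L$ of $\frac1R\sum_kF_\sigma(x^k)$. For control, draw $k$ uniformly at the start of the episode and play $\sigma_k$. Call this randomized standard policy $\hat\sigma$.

None of these functions is tabulated. A value is computed recursively when it is first needed, and is then stored.

### 4.4 Theoretical analysis

**Theorem 2.** *Assume (5). There is a number $D=\exp\big(\mathrm{poly}(K,1/\varepsilon,\log|\mathcal A|)\big)$, independent of the horizon, the observation space and the hidden space, for which the following hold.*

*(a) For any standard policy $\sigma$, evaluation takes at most $DT$ operations, and with probability at least $3/4$,*

$$L_\varepsilon(\sigma)-\varepsilon\ \le\ \hat L\ \le\ L_0(\sigma)+\varepsilon.$$

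*(b) The policy $\hat\sigma$ plays a whole episode in at most $DT$ operations. Its value, averaged over its internal randomness, satisfies*

$$V_Q(\hat\sigma)\ \ge\ \max_\sigma L_\varepsilon(\sigma)-\varepsilon\qquad\text{for every }Q\in\mathcal I_0.$$

*Proof.* See Appendix C. ∎

The median of independent runs makes the failure probability in (a) exponentially small. The theorem rests on the following lemma, which says that couplings of bounded density suffice.

**Lemma 2.** *For every coupling $x$ with marginals $P_i$, there is a coupling $x^*\le W\nu$ with $\|x^*\|\le1$ such that*

$$\|x_i^*-\hat P_i\|\le5\zeta\ \text{ for all }i,\qquad\langle c_\sigma,x^*\rangle\le\langle c_\sigma,x\rangle+2\zeta\ \text{ for all }\sigma.$$

*Proof.* See Appendix B. ∎

The proof has two obstacles to remove. A group may stay together for arbitrarily long before it splits, so we show that it can be made to separate early. Rare splits may also be synchronized to the exact time step, which makes the density grow with $T$. We remove this synchronization by adding a small background mass to every group.

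For two agents, the distinction between $L_\varepsilon$ and $L_0$ can be dropped.

**Proposition 3.** *If $K=2$, then $L_0(\sigma)\le L_\delta(\sigma)+4\delta$ for all $\sigma$ and $\delta$. Hence Theorem 2 gives $|\hat L-L_0(\sigma)|\le5\varepsilon$ in (a), and $L_0(\hat\sigma)\ge\max_\sigma L_0(\sigma)-5\varepsilon$ in (b).*

*Proof.* See Appendix D. ∎

**Finite samples.** Suppose that each $P_i$ belongs to a finite class $\mathcal P$ of sequence models. On $n_0$ episodes, a model $P'$ with $\|P'-P_i\|>\eta$ has likelihood at least that of $P_i$ with probability at most $(\sum_\tau\sqrt{P'(\tau)P_i(\tau)})^{n_0}\le e^{-n_0\eta^2/8}$. Maximum likelihood therefore gives (5), with probability $1-\gamma$, from $8\eta^{-2}\log(K|\mathcal P|/\gamma)$ episodes per agent.

**Online data.** An experiment run with a deterministic standard policy can be entered as one more agent. This loses no information, because any agent with the same law of episodes follows that policy almost surely.

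### 4.5 Limitations of the analysis

The constant $D$ is very large, and we do not claim that its dependence on $K$ and $\varepsilon$ is optimal. Theorem 2 establishes how the problem scales with the horizon and the observations, while Theorem 1 is the practical method for small trees. For $K\ge3$ we do not prove an analogue of Proposition 3. If the hidden space is known to be small, our bounds remain valid but need not be sharp. Even sharp bounds can be wide: a policy is credited only with rewards on histories that some agent visits.

Both the approximation and the access to models are needed. Let $T=2d$, and let two agents each choose A or B with probability $\frac12$ and repeat it throughout. Action B yields a constant unrewarded observation. Under A, agent $i$ sees $d$ unrewarded bits with law $\mu_i$, followed by $d$ observations of reward one. Then

$$L_0(\text{always A})=\frac{d}{2d+1}\cdot\frac{1+\mathrm{TV}(\mu_1,\mu_2)}2.$$

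Indeed $C_x\ge\max(P_1,P_2)$ gives one inequality. For the other, let both agents play A and see the string $z$ with probability $\frac12\min_i\mu_i(z)$, and otherwise let at most one of them play A. Computing total variation exactly is #P-hard for product laws [4]. Estimating it to a small constant accuracy from samples alone requires $\Omega(2^d/d)$ samples for general laws [22].

## 5 Related work

**Bounds from one agent.** The natural bounds are due to Robins [18] and Manski [15]. Zhang and Bareinboim [24] and Gasse et al. [9] give sequential versions and use them in reinforcement learning. Alvarez and Ferrando [1] bound dynamic regimes under structural restrictions on the successor states.

**Instrumental variables.** For one decision, the bounds of [2] have been extended to larger alphabets [17; 21]. Han [11] obtains sharp bounds for dynamic regimes from a linear program over response types. He also allows a new instrument at each stage, which we do not treat. Chen and Zhang [6] combine stagewise bounds. General methods for casting causal bounds as linear or polynomial programs are given in [19; 8; 3]. Closest to Section 3 is the work of Shridharan and Iyengar [20]. In our setting their aggregation of response types amounts to one variable per coherent tuple, and Lemma 1 follows that idea. Theorem 1 reduces the size from as much as $N^K$ to $O(3^KN)$, and Theorem 2 replaces the dependence on $N$ by a linear dependence on $T$.

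**Local computation.** Rebuilding a process from its occupation measure is a classical device [7], and our update is the unnormalized exponentiated gradient method [13]. Lazy simulation of a few rounds of a parallel algorithm is due to Parnas and Ron [16], and local algorithms for packing programs appear in [14]. Related ideas give approximation schemes for path-dependent optimal stopping [10] and online packing [5]. Our best response uses the sparse sampling of Kearns, Mansour and Ng [12]. Lemma 2 is the new ingredient that makes these tools apply to couplings of confounded logs.

## 6 Discussions

To combine the logs of privileged agents, the only thing one needs to know about the hidden state is which agents would still be acting alike. This gives an exact latent-free model. Beyond a bounded amount of action randomness, the agents can be separated at negligible cost, and this is why sequence models suffice at any horizon.

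Three questions remain. The first is whether the running time can be polynomial in $1/\varepsilon$ for fixed $K$. The second is whether Proposition 3 extends to three or more agents. The third is how an online learner should use the extremal couplings to choose its experiments.

# Appendices

## A Proofs of Lemma 1 and Theorem 1

### A.1 Lemma 1

Given a POMDP, attach a state and an observation to every action sequence of length at most $T$. Draw those of the empty sequence from $p_{init}$ and $p_{obs}$. Draw those of each one-action extension from $p_{trans}$ and $p_{obs}$, independently given the parent's state. Let all the agents walk down this one random tree, each with its own random choices.

Their episodes are coherent, and the joint law $x$ has marginals $P_i$. If $h$ is covered, then the observations attached along the actions of $h$ are those of $h$. That event has probability $Q(h)$, so $C_x(h)\le Q(h)$.

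Conversely, let $x$ be a coupling of mass one and let $\kappa(o|u)$ be any kernel. Build a POMDP whose hidden state consists of a tuple, drawn once from $x$, and the current history. At a covered stub it emits the observation prescribed by the tuple. At any other stub it samples from $\kappa$. Agent $i$ plays the actions of $\tau_i$, and so has law $x_i$.

Under the intervention that sets the actions of $u$, the stub $u$ is reached whenever it is covered. The causal model $Q'$ of this POMDP therefore satisfies

$$Q'(uo)=C_x(uo)+\big(Q'(u)-C_x(u)\big)\kappa(o|u).\tag{8}$$

Coherence gives $C_x(u)=\sum_oC_x(uo)$. If $C_x\le Q$ on histories, take $\kappa(o|u)$ proportional to $Q(uo)-C_x(uo)$, and arbitrary if these all vanish. Then (8) gives $Q'=Q$ by induction.

For (2), the first construction gives $V_Q(\sigma)\ge\langle c_\sigma,x\rangle$. In the second, let $\kappa$ always emit an observation of reward zero. Then $Q'(h)=C_x(h)$ whenever $r(h)>0$, so $V_{Q'}(\sigma)=\langle c_\sigma,x\rangle$. This proves (2). Taking $x$ to be a point mass shows that $0\le c_\sigma\le1$. ∎

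### A.2 From flows to couplings

Given any group flow, run the following *branching process* from the single group $[K]$ at $\varnothing$.

- A group $J$ at a stub $u$ moves to $uo$ with probability $f(uo,J)/f(u,J)$.
- A group $J$ at a non-terminal history $h$ draws $\alpha:J\to\mathcal A$ with probability $g(h,\alpha)/f(h,J)$. Each nonempty set $\alpha^{-1}(a)$ moves to $ha$, and these groups continue independently.

Agents separate only by taking different actions, so the resulting tuple is coherent. Multiply its law by $f(\varnothing,[K])$. By (3) and induction on depth, this coupling has the following property.

**(P)** Its group flow is entrywise at most $(f,g)$, with equality if $f(\varnothing,J)=0$ for all $J\ne[K]$.

### A.3 Theorem 1

The group flow of a coupling satisfies $x_i(\tau)=\sum_{J\ni i}f(\tau,J)$ and $C_x(h)=\sum_Jf(h,J)$. The equivalence follows from Lemma 1 and (P).

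To reduce the size, number the actions $1,\dots,|\mathcal A|$. For each non-terminal $h$, build a network with vertices $(a,I)$, for $a\le|\mathcal A|+1$ and $I\subseteq[K]$, and arcs $(a,I)\to(a+1,I\setminus J)$ for $J\subseteq I$. Inject $f(h,I)$ at $(1,I)$ for each nonempty $I$, and require all flow to end at $(|\mathcal A|+1,\emptyset)$. Require $f(ha,J)$ to be the total flow on the arcs of layer $a$ that remove $J$.

Paths from $(1,I)$ to the sink correspond to maps $I\to\mathcal A$. By path decomposition, these constraints are equivalent to the last two in (3). They use $3^K$ arcs per stub.

By (2), $L_0(\sigma)$ is the minimum of $\sum_h\sigma(h)r(h)\sum_Jf(h,J)$ under (3) and the equalities of (4). The functions $\sigma(\cdot)$ of standard policies form the polytope defined by $\sigma\ge0$, $\sigma(\varnothing)=1$, $\sigma(uo)=\sigma(u)$ and $\sum_a\sigma(ha)=\sigma(h)$ [23]. The objective is bilinear in $(\sigma,f)$. Dualizing the minimum therefore turns $\max_\sigma L_0(\sigma)$ into one linear program of size $O(3^KN)$. ∎

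## B Proof of Lemma 2

**Step 1: trimming.** Multiply $x(\boldsymbol\tau)$ by $\prod_i\min\{1,\hat P_i(\tau_i)/P_i(\tau_i)\}$. This removes mass at most $\sum_i\|(P_i-\hat P_i)^+\|\le\zeta$. The $i$-th marginal is now at most $\hat P_i$, and $\hat P_i\le Km$.

**Step 2: making all splits early.** For $j=1,\dots,\lceil K/\zeta\rceil$, consider the band of non-terminal histories with $jw\le\phi<(j+1)w$. A tuple has fewer than $K$ splits. So for some $j$, the tuples with a split in band $j$ have mass at most $\zeta$. Remove them, and call the remaining coupling $x'$.

Let $\Gamma$ be the set of non-terminal histories at which the clock first reaches $jw$. Define $\Gamma'$ in the same way for $(j+1)w$. Under $x'$, a group $J$ at $h\in\Gamma$ stays together until it reaches $\Gamma'$ or the episode ends. Let $\mu_{h,J}$ be the conditional law of this common path, and let $f'(h,J)$ be the mass of the conditioning event.

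Now take a tuple from $x'$, and cut at $\Gamma$ each episode that meets it. Regrow each group $(h,J)$ as follows.

- Members choose their actions independently, using the conditionals of $\mu_{h,J}$.
- Members at the same stub receive a common observation, also drawn from the conditional of $\mu_{h,J}$.
- A member $i$ who reaches $h'\in\Gamma'$ continues according to $\hat P_i(\cdot|h')$.

The path of each agent, stopped at $\Gamma'$, has the same distribution as under $x'$. Its whole episode therefore has marginal at most $\hat P_i$. Discard the outcomes in which two agents reach the same node of $\Gamma'$. What remains is a coupling $x''$ whose splits all satisfy $\phi<\Lambda$.

We bound the discarded mass. Fix $(h,J)$ and write $\mu=\mu_{h,J}$. Two given members both reach $h'\in\Gamma'$ with probability $\mu(h')\mu^{act}(h')$. The clock advances by at least $w-1$ from $h$ to $h'$, so

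$$f'(h,J)\,\mu(h')\le Km(h')\le Ke^{1-w}\,m(h)\,m^{obs}(h'|h).$$

By Section 2.1, $\sum_{h'}m^{obs}(h'|h)\mu^{act}(h')\le1$. Summing over $h\in\Gamma$, over $J$ and over pairs of members, the discarded mass is at most $2^KK^3e^{1-w}=\zeta$. Hence $1-3\zeta\le\|x''\|\le1$.

We next bound the cost. Coverage has not increased except at proper descendants of $\Gamma$. On one agent's episode, the descendants of $h\in\Gamma$ contribute at most $\sigma(h)$ to $c_\sigma$. Their total contribution is therefore at most

$$K\sum_{h\in\Gamma}m(h)\sigma(h)\le Ke^{-w}\sum_{h\in\Gamma}m^{obs}(h)\sigma(h)\le\zeta.$$

Thus $\langle c_\sigma,x''\rangle\le\langle c_\sigma,x\rangle+\zeta$ for every $\sigma$.

**Step 3: adding background mass.** Let $(f,g)$ be the group flow of $x''$, and put $\theta=\zeta2^{-K}$. For every nonempty $J$, set

$$\tilde f(v,J)=f(v,J)+\theta m(v).$$

Set $\tilde g(h,\alpha)=g(h,\alpha)+\theta m(ha)$ if $\alpha$ is constant with value $a$, and $\tilde g(h,\alpha)=g(h,\alpha)$ otherwise. Then $(\tilde f,\tilde g)$ satisfies (3).

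Let $x^*$ be the law of its branching process, multiplied by $\|x''\|$. Since $\|x''\|\le\tilde f(\varnothing,[K])$, property (P) gives

$$x_i^*\le\hat P_i+\zeta m,\qquad C_{x^*}\le C_{x''}+\zeta m.$$

The second inequality and $\sum_hm(h)r(h)\le1$ give the claimed bound on $\langle c_\sigma,x^*\rangle$. The first gives

$$\|x_i^*-\hat P_i\|=2\|(x_i^*-\hat P_i)^+\|+1-\|x^*\|\le5\zeta.$$

No mass was added to nonconstant maps, so all splits of $x^*$ still satisfy $\phi<\Lambda$.

**Step 4: the density.** Fix a tuple with $x^*(\boldsymbol\tau)>0$. Let $\mathcal E$ be its set of distinct episodes, and let $\mathcal A_h$ be the set of actions taken at a split $h$. Define

$$\psi=\prod_{\tau\in\mathcal E}m(\tau)\prod_{\text{splits }h}\frac{\min_{a\in\mathcal A_h}m(ha)}{\prod_{a\in\mathcal A_h}m(ha)}.$$

The union of the episodes divides into fewer than $2K$ segments, each travelled by one group $J$. A segment begins at a stub $u$, which is either $\varnothing$ or a child of a split. It ends either with a splitting map $\alpha$ at a history $h$, or at a complete episode $\tau$.

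If $\alpha'$ is constant on $J$ with value $a$, then $\tilde g(h',\alpha')\le\tilde f(h'a,J)$. The transition probabilities along a segment therefore telescope to at most $g(h,\alpha)/\tilde f(u,J)$ in the first case, and $\tilde f(\tau,J)/\tilde f(u,J)$ in the second. Since $x''_i\le Km$, we have

$$\tilde f(u,J)\ge\theta m(u),\qquad g(h,\alpha)\le K\min_{a\in\mathcal A_h}m(ha),\qquad\tilde f(\tau,J)\le2Km(\tau).$$

Multiplying over the segments gives $x^*(\boldsymbol\tau)\le(2K/\theta)^{2K}\psi$.

To bound $\nu(\boldsymbol\tau)$ from below, we exhibit one labelled tree. Join agents with identical episodes by a path. At each split $h$, order $\mathcal A_h$ so that $m(ha_1)\ge\dots\ge m(ha_d)$, choose one agent through each $ha_l$, and join consecutive choices. Induction from the leaves shows that this graph is connected. It has $(K-|\mathcal E|)+(|\mathcal E|-1)=K-1$ edges, so it is a tree.

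In (7), an edge between two copies of $\tau$ contributes at least $1/(Zm(\tau))$. By (6), the edge between the agents chosen for $a_l$ and $a_{l+1}$ contributes $1/(Zm(ha_l))$. So (7) is at least $Z^{-K}\psi$. There are at most $K^K$ labelled trees, and hence $\nu(\boldsymbol\tau)\ge(KZ)^{-K}\psi$. The two bounds together give $x^*\le W\nu$. ∎

## C Proof of Theorem 2

For the analysis, suppose that the samples for every round and every argument are drawn independently in advance. Lazy evaluation with storage produces the same output distribution. Write $F_k=F_{\sigma_k}(x^k)$, and let a bar denote the average over $k\le R$.

### C.1 Two inequalities

First, every coupling $x$ and every policy $\sigma$ satisfy

$$\langle c_\sigma,x\rangle+(\lambda-1)\Delta(x)\ge L_\varepsilon(\sigma).\tag{9}$$

If $\Delta(x)\ge\varepsilon/4$, the left side is at least one and there is nothing to prove. Otherwise, note that $|\,\|x\|-1|\le\Delta(x)$. So $x/\|x\|$ is within $\Delta(x)$ of $x$, and its marginals are within $2\Delta(x)+\eta\le\varepsilon$ of the $P_i$. Then (2) gives $L_\varepsilon(\sigma)\le\langle c_\sigma,x\rangle+\Delta(x)$, which implies (9).

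For the second inequality, define the sampling error

$$e_k=\sum_i\sum_\tau m(\tau)\,\big|\ell_{k,i}(\tau)-x^k_i(\tau)/m(\tau)\big|.$$

Given the earlier rounds, $\ell_{k,i}(\tau)$ is an average of $n$ independent variables in $[0,W]$ with mean $x_i^k(\tau)/m(\tau)$. Hence

$$\lambda\,\mathbb Ee_k\le\lambda KW/\sqrt n\le\varepsilon/100.\tag{10}$$

We claim that for every coupling $x$ with marginals $P_i$,

$$\bar F\le\frac1R\sum_k\langle c_{\sigma_k},x\rangle+\frac\varepsilon2+3\lambda\bar e.\tag{11}$$

Take $x^*=\xi^*\nu$ from Lemma 2. For every $\sigma$,

$$F_\sigma(x^*)\le\langle c_\sigma,x\rangle+2\zeta+5K\lambda\zeta\le\langle c_\sigma,x\rangle+\varepsilon/4.$$

Real numbers satisfy $|z|\le\operatorname{sign}(z')z+2|z'-z|$. Consequently

$$\Delta(x^k)\le\sum_i\langle s_{k,i},x_i^k-\hat P_i\rangle+2e_k,\qquad\text{while}\qquad\Delta(x^*)\ge\sum_i\langle s_{k,i},x^*_i-\hat P_i\rangle.$$

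It follows that

$$F_k-F_{\sigma_k}(x^*)\le\langle G_k,x^k-x^*\rangle+2\lambda e_k.$$

Let $d(y,z)=y\log(y/z)-y+z\ge0$. We have $|G_k|\le6K/\varepsilon$, so $|\beta G_k|\le1$ and $\beta G_k^2\le\varepsilon/20$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, on each coherent tuple

$$d(\xi^*,\xi_k)-d(\xi^*,\xi_ke^{-\beta G_k})=-\beta G_k\xi^*+\xi_k(1-e^{-\beta G_k})\ge\beta G_k(\xi_k-\xi^*)-\beta^2G_k^2\xi_k.$$

Clipping the second argument at $W\ge\xi^*$ can only decrease $d(\xi^*,\cdot)$. Integrate against $\nu$ over the coherent tuples, and sum over $k$. The integral of $d(\xi^*,\xi_1)$ is at most $1+\log W$, so

$$\frac1R\sum_k\langle G_k,x^k-x^*\rangle\le\frac\varepsilon{20}+\frac\varepsilon{20}\cdot\frac1R\sum_k\|x^k\|.$$

Finally $\|x^k\|\le1+\Delta(x^k)\le1+F_k$. Combining these bounds,

$$\Big(1-\frac\varepsilon{20}\Big)\bar F\le\frac1R\sum_k\langle c_{\sigma_k},x\rangle+0.35\,\varepsilon+2\lambda\bar e.$$

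Since $\langle c_\sigma,x\rangle\le1$ and $(1-\varepsilon/20)^{-1}\le1+\varepsilon/19$, this implies (11).

### C.2 Evaluation

Apply (9), and apply (11) to a coupling that attains $L_0(\sigma)$. This gives

$$L_\varepsilon(\sigma)\le\bar F\le L_0(\sigma)+\varepsilon/2+3\lambda\bar e.$$

Estimate $\langle c_\sigma,x^k\rangle$ by averaging $\xi_kc_\sigma$ over $n$ fresh samples from $\nu$. Estimate each $\|x_i^k-\hat P_i\|$ by averaging $|\ell_{k,i}-\hat P_i/m|$ over $n$ fresh samples from $m$. All the averaged variables lie in $[0,W]$. By (10), the resulting estimate of $F_k$ has mean absolute error at most

$$(1+\lambda K)W/\sqrt n+\lambda\,\mathbb Ee_k\le0.03\,\varepsilon.$$

Let $\hat L$ be the average of these estimates over $k$. Then $|\hat L-\bar F|+3\lambda\bar e$ has mean at most $0.06\,\varepsilon$. By Markov's inequality it is at most $\varepsilon/2$ with probability greater than $3/4$. This proves the inequalities in (a).

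### C.3 Control

For a function $y$ from histories to $[0,K]$, let $U_y(\sigma)=\sum_h\sigma(h)m(h)y(h)r(h)$.

**Lemma 3.** *One can draw a deterministic policy $\sigma$ at random so that $\mathbb EU_y(\sigma)\ge\max U_y-\varepsilon/4$. Its actions along any episode can be found with $D_1$ evaluations of $y$ and $D_1T$ other operations, where $D_1=\exp(\mathrm{poly}(K,1/\varepsilon,\log|\mathcal A|))$.*

*Proof.* The quantity $U_y(\sigma)$ is the expected return of $\sigma$ in the simulated environment $m^{obs}$, with reward $y(h)m^{act}(h)r(h)$ at $h$. Put $\rho=\varepsilon/(8K)$, and call $a$ *live* at $h$ if $m(h)>0$ and $m^{act}(ha)\ge\rho$.

The rewards that follow a non-live action sum to at most $K\rho=\varepsilon/8$. Rewards are nonnegative, so we lose at most $\varepsilon/8$ by allowing only live actions and ending the simulated episode when there are none. Where no action is live, the actual policy plays a fixed action.

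Call $h$ a *fork* if it has at least two live actions. Each of them has $m(a|h)\ge\rho$, and hence also $m(a|h)\le1-\rho$. An episode therefore contains at most $H=\lceil\rho^{-1}\log(1/\rho)\rceil$ forks. Between forks the action is forced.

We apply sparse sampling [12] to the forks. Let $q(h,a)$ be the optimal future return after a live action $a$ at a fork $h$. To form an estimate $\hat q(h,a)$, simulate $n'$ independent stretches from $ha$ to the next fork $h'$ or to the end. For each stretch add the following two terms, and then average over the stretches.

- Draw $t$ uniformly from $\{0,\dots,T\}$. Take $y(h_t)m^{act}(h_t)r(o_t)$ if the stretch contains a history $h_t$ of time $t$, and zero otherwise. This lies in $[0,K]$ and is unbiased for the reward of the stretch.
- If the stretch ends at a fork $h'$, take the maximum of $\hat q(h',a')$ over live actions $a'$, computed recursively with fresh samples.

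Let $d_j$ be the largest value of $\mathbb E\max_a|\hat q(h,a)-q(h,a)|$ over forks from which at most $j$ forks remain, counting $h$. True values lie in $[0,K]$. So $d_0=0$ and $d_j\le|\mathcal A|(K/\sqrt{n'}+d_{j-1})$, which gives $d_H\le H|\mathcal A|^HK/\sqrt{n'}$.

Let $\sigma$ be greedy for $\hat q$, with independent samples at each fork. Its loss is the expected sum, over the forks it visits, of $\max_aq(h,a)$ minus the value of $q$ at the chosen action. The choice at a fork is independent of the event of reaching it, so the expected loss is at most $2Hd_H$. This is at most $\varepsilon/8$ for $n'=\lceil(16H^2|\mathcal A|^HK/\varepsilon)^2\rceil$. The at most $H$ decisions along an episode use at most $H(|\mathcal A|n')^{H+1}$ stretches in total. ∎

We now construct $\sigma_k$. Let $y_k^\circ(h)=\min\{K,C_{x^k}(h)/m(h)\}$. Observe that

$$\frac{C_{x^k}(h)}{m(h)}=\sum_i\mathbb E_\nu\big[\xi_k\,\mathbf 1\{i\text{ is the least member of the group at }h\}\ \big|\ \tau_i\text{ passes through }h\big].$$

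Estimate each of these expectations from $n$ fresh samples, and clip the sum at $K$. Call the result $y_k(h)$, and let $\sigma_k$ be the policy that Lemma 3 gives for $y_k$. Then

$$\mathbb E\sup_\sigma|U_{y_k}(\sigma)-U_{y_k^\circ}(\sigma)|\le\sum_hm(h)r(h)\,\mathbb E|y_k(h)-y_k^\circ(h)|\le KW/\sqrt n\le\varepsilon/100.$$

Also $(C_{x^k}-Km)^+\le\sum_i(x_i^k-\hat P_i)^+$ at every history. Summing over the histories of each length gives

$$\langle c_\sigma,x^k\rangle-\Delta(x^k)\le U_{y_k^\circ}(\sigma)\le\langle c_\sigma,x^k\rangle.$$

Combining these two displays with Lemma 3 and (9),

$$\mathbb EF_k\ge\mathbb E\big[\max_\sigma\langle c_\sigma,x^k\rangle+(\lambda-1)\Delta(x^k)\big]-0.27\,\varepsilon\ge\max_\sigma L_\varepsilon(\sigma)-0.27\,\varepsilon.$$

Now let $Q\in\mathcal I_0$. Lemma 1 gives a coupling $x$ with marginals $P_i$ and $\langle c_\sigma,x\rangle\le V_Q(\sigma)$ for all $\sigma$. By (10) and (11), $\mathbb E\bar F\le V_Q(\hat\sigma)+0.53\,\varepsilon$. This proves the inequality in (b).

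### C.4 Running time

One value of $\xi_{k+1}$ requires one value of $\xi_k$, together with $K$ signs and one value of $c_{\sigma_k}$. The signs require $Kn$ values of $\xi_k$. In the control case, $c_{\sigma_k}$ requires at most $KD_1$ values of $y_k$, and each of these requires $Kn$ values of $\xi_k$.

Since $\log W=O(K^2+K\log(|\mathcal A|/\varepsilon))$, both the depth $R$ of this recursion and the logarithm of its branching factor are polynomial in $K$, $1/\varepsilon$ and $\log|\mathcal A|$. Sampling a tuple, testing its coherence, or comparing it with a stored argument takes $O(K^2|\mathcal A|T)$ operations. The total is at most $DT$ in both (a) and (b). ∎

## D Proof of Proposition 3

For two agents, a group flow is determined by the behaviour of the pair. A *system below $v$* consists of numbers $f\ge0$ at $v$ and its descendants, and nonnegative $\mathcal A\times\mathcal A$ matrices $g_h$ at the non-terminal histories among them, such that:

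- $f(\tau)\le\min_iP_i(\tau)$ and $f(u)=\sum_of(uo)$;
- $g_h$ has total $f(h)$ and diagonal entries $f(ha)$;
- row $a$ of $g_h$ sums to at most $P_1(ha)$, and column $a$ sums to at most $P_2(ha)$.

A coupling with marginals at most $P_i$ gives a system below $\varnothing$, with $f(v)=f(v,\{1,2\})$.

Conversely, a system with $f(\varnothing)=1$ extends to a group flow. Give the group $\{i\}$ the mass $P_i(v)-f(v)\ge0$ at $v$. Let agent 1, when alone at $h$, play $a$ with mass $P_1(ha)$ minus the sum of row $a$, and treat agent 2 in the same way using columns. By (P), we obtain a coupling with marginals $P_i$ and coverage $P_1+P_2-f$.

Let $M(v)$ be the largest value of $f(v)$ over systems below $v$. Systems can be scaled down, so every value in $[0,M(v)]$ occurs, and $M(u)=\sum_oM(uo)$. Also $M(h)$ is the maximum flow through a bipartite network with row capacities $P_1(ha)$, column capacities $P_2(ha)$, capacity $M(ha)$ on the diagonal arc $(a,a)$, and no limit on the other arcs. Since the $P_i$ arise from one POMDP, $M(\varnothing)\ge1$.

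Let $x'$ attain $L_\delta(\sigma)$ in (2). Trim it as in Step 1 of Appendix B, so that its marginals are at most $P_i$. This removes mass at most $\sum_i\|(x_i'-P_i)^+\|\le\delta$. We obtain a system $(f',g')$ with $1-\delta\le f'(\varnothing)\le1$.

We build a system $(f,g)$ from the root downwards, starting from $f(\varnothing)=1$ and keeping $0\le f\le M$.

*At a stub $u$.* Distribute the difference $f(u)-f'(u)$ among the children, with all changes of the same sign. This is possible because $0\le f(u)\le\sum_oM(uo)$. It gives $\sum_o|f(uo)-f'(uo)|=|f(u)-f'(u)|$.

*At a history $h$.* If $f(h)\le f'(h)$, scale $g'_h$ down. Otherwise, take a feasible flow of value $f(h)$ in the network. Decompose its difference from $g_h'$ into simple augmenting paths and cycles that agree with it in sign on every arc, and add only the paths to $g'_h$. The result is feasible. The paths have total weight $f(h)-f'(h)$, and each uses a given arc at most once. In both cases, let $f(ha)$ be the new diagonal entry. Then $|f(ha)-f'(ha)|\le|f(h)-f'(h)|$ for every $a$.

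Since $\sum_a\sigma(a|h)=1$, induction on $t$ gives

$$\sum_{h\text{ of time }t}\sigma(h)\,|f(h)-f'(h)|\le\delta\qquad\text{for every }t.$$

The coupling obtained from $(f,g)$ has cost $\sum_h\sigma(h)r(h)(P_1+P_2-f)(h)$. Replacing $f$ by $f'$ changes this sum by at most $\delta$. Replacing $f'$ by the pair mass of the untrimmed $x'$ changes it by at most $\delta$. Replacing $P_1$ and $P_2$ by $x'_1$ and $x'_2$ changes it by at most $2\delta$. The resulting sum is $\langle c_\sigma,x'\rangle$, and so $L_0(\sigma)\le L_\delta(\sigma)+4\delta$. ∎
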